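# Learning Markov Random Fields under Erasures with Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov random fields often have to be fitted to records with missing entries. Suppose that each entry is kept independently with probability $p$. Earlier work learns an Ising model of width $\lambda$ on $n$ spins from $O(\log n)$ such records, with a constant exponential in $\lambda/p$, and asks how far this dependence can be improved. Since pairwise moments determine the model, one might expect the answer $p^{-2}$. We prove that it is much larger. For small $p$ and large $n$, the minimax number of samples needed to estimate all couplings to accuracy $\alpha$ is
$$p^{-\Theta(\kappa)}\log n,\qquad \kappa=\lambda+\frac{\log(1/\alpha)}{\log\big(e+\lambda^{-1}\log(1/\alpha)\big)}.$$
The same rate holds for fields of every fixed order. The lower bound covers all estimators and uses no complexity assumption. The upper bound is attained by PRISM, a polynomial-time estimator that does not need the erasure rates. For Ising models we also find the leading constant of the exponent as $\alpha\to0$.

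## 1 INTRODUCTION

Markov random fields (MRFs) describe a joint distribution through its local interactions. With complete records, the interactions of a bounded-width field on $n$ variables can be learned from $O(\log n)$ samples (Klivans and Meka, 2017). This is what makes such models usable when variables far outnumber observations.

In many applications, however, no record is complete. Two examples are:

**(A) Sensor networks:** Each sensor reports only intermittently, so a snapshot contains a random subset of the network.

**(B) Split questionnaires:** Each respondent answers a small random selection from a long list of questions.

Let every entry survive with probability $p$. Goel, Kane and Klivans (2019) showed that $e^{O(\lambda/p)}\alpha^{-4}\log n$ samples still suffice for Ising models. Among their open problems are improving the dependence on $p$ and handling unequal, unknown erasure rates.

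There is a natural reason to hope for a large improvement. An Ising model is determined by its moments of order at most two, and every pair is seen in a $p^2$ fraction of the records. For fixed $n$, the cost of erasures is indeed $O(p^{-2})$. The question is whether this remains true when the sample size must be logarithmic in $n$.

**Contributions.** Our main contribution is an information-theoretic lower bound that answers this question negatively. Together with a matching estimator, it gives the following results.

- The exponent of $1/p$ is $\Theta(\kappa)$ for MRFs of every fixed order (Theorem 2). It grows with both the width and the required precision.
- For Ising models of fixed width, the exponent is $(\tfrac12+o(1))\log(1/\alpha)/\log\log(1/\alpha)$ (Corollary 1).
- Any guarantee of the form $F(p)\,\mathrm{poly}(1/\alpha)\log n$ must have $F(p)\ge\exp(p^{-\Omega(1)})$, already at width 3 (Corollary 2).
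- The estimator allows unequal, unknown erasure rates (Theorem 1).

## 2 RELATED WORK

For complete data, efficient learning at all temperatures began with Bresler (2015). Our estimator builds on interaction screening (Vuffray et al., 2016) and on the multiplicative-weights analysis of Klivans and Meka (2017). Santhanam and Wainwright (2012) give lower bounds for complete data.

Under random erasures, Hamilton, Koehler and Moitra (2017) learn bounded-degree fields with a sample size doubly exponential in the degree. Goel et al. (2019) treat bounded width, using a factorization specific to pairwise models. We know of no earlier information-theoretic lower bound for order-$t$ fields that grows faster than $p^{-t}$.

Recovering parameters from sufficient statistics alone is computationally hard (Bresler, Gamarnik and Shah, 2014; Montanari, 2015). Those results place no limit on inefficient estimators. Jayakumar et al. (2026) approximate the screening gradient by polynomials and learn Ising models from moments of order $O(\lambda)$. Our upper bound uses the same principle. It adds higher-order fields and a Padé polynomial that yields the optimal leading constant. Replacing a product of inverse-probability weights by a sum over small subsets is also used for causal inference under interference (Cortez-Rodriguez et al., 2023; Shankar et al., 2024).

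Choudhury et al. (2026) prove minimax bounds for logistic regression with missing covariates, without a parametric model for the covariates. Such lower bounds do not directly apply here, because the covariates of a spin must themselves belong to a bounded-width field. Overcoming this constraint is the main work of our proof. We use broadcasting on trees at the Kesten–Stigum threshold (Evans et al., 2000), the universality of hidden units (Le Roux and Bengio, 2008), and blocks whose phases act as single spins, as in Sly (2010).

## 3 PRISM

We first set up the problem and describe two existing approaches. We then present PRISM (**P**adé-**R**educed **I**nteraction **S**creening with **M**issing entries). All proofs are in the appendices.

### 3.1 Notation and Assumptions

Fix an order $t\ge2$ and let $n\ge t$. Constants $c,C>0$ and asymptotic notation may depend on $t$ only. For $x\in\{\pm1\}^n$, write $x^S=\prod_{i\in S}x_i$. The model is
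$$P_\theta(x)\propto e^{H_\theta(x)},\qquad H_\theta(x)=\sum_{1\le|S|\le t}\theta_Sx^S .$$
The case $t=2$ is the Ising model. For a multilinear polynomial $f=\sum_Uf_Ux^U$, let $\partial_Sf=\sum_{U\supseteq S}f_Ux^{U\setminus S}$.

**(I) Bounded width.** The width of spin $i$ is $\sum_{S\ni i}|\theta_S|$. We assume
$$\max_i\sum_{S\ni i}|\theta_S|\le\lambda. \tag{A1}$$

**(II) Independent erasures.** We draw $N$ independent samples from $P_\theta$. Independently of everything else,
$$\text{entry } i \text{ of each sample is observed with probability } p_i\ge p. \tag{A2}$$

**(III) Target.** An estimator *succeeds* if $|\hat\theta_S-\theta_S|\le\alpha$ for all $|S|=t$. For $t=2$ this is the guarantee of Goel et al. (2019). Let $N^*=N^*(n,p,\lambda,\alpha)$ be the least $N$ for which some estimator succeeds with probability at least $2/3$ under every model satisfying A1, when all $p_i=p$ and $p$ is known.

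### 3.2 Estimation

Let $\widehat E[x^U]$ be the average of $x^U$ over the samples in which all of $U$ is observed, or zero if there are none. Extend $\widehat E$ linearly. Matching the moments of order at most $t$ gives a baseline.

**Proposition 1.** *For $\lambda\ge1$ and $\alpha\le1$, we have $N^*\le Cn^2\lambda^2e^{4t\lambda}\alpha^{-4}\,p^{-t}\log n$.*

This bound is mild in $p$ but polynomial in $n$. Interaction screening avoids the factor $n^2$ by working one spin at a time. For a spin $u$, put $\varphi^*=\sum_{S\ni u}\theta_Sx^S$. Then $\mathbb E[x^Se^{-\varphi^*}]=0$ for all $S\ni u$. However, $e^{-\varphi^*}$ involves the whole neighborhood of $u$. Correcting it for erasures multiplies one inverse-probability factor per neighbor, which leads to the cost $e^{O(\lambda/p)}$.

### 3.3 Low-Order Estimation

The screening identity needs only that the weight function satisfy $Q(s)/Q(-s)=e^{2s}$. We therefore replace the exponential by the numerator of the diagonal Padé approximant of $e^{2s}$. For odd $K$, let
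$$Q(s)=\frac1{(2K)!}\int_0^\infty y^K(y+2s)^Ke^{-y}\,dy=\sum_{j=0}^Kq_js^j .$$
Set
$$\eta=\frac{\alpha^2e^{-(2t+3)\lambda}}{24\lambda},\qquad N'=\lceil18\eta^{-2}\log(6n^t)\rceil,\qquad \nu=e^{-\lambda}\sqrt{2\log(6n^t)/N'}.$$

For each spin $u$, PRISM maintains a distribution $\xi_s$ on the signed monomials $g=\pm x^S$ with $S\ni u$ and $|S|\le t$. It starts from the uniform distribution. For $s=1,\dots,N'$:

1. Let $\varphi_s=\lambda\sum_g\xi_s(g)\,g$.
2. Draw $j\in\{0,\dots,K\}$ with probability $q_j\lambda^j/Q(\lambda)$. Then draw $g_1,\dots,g_j$ independently from $\xi_s$.
3. Give each $g$ the gain $G_s(g)=(-1)^jQ(\lambda)\,\widehat E[g\,g_1\cdots g_j]$, reducing the product by $x_i^2=1$.
4. Set $\xi_{s+1}(g)\propto\xi_s(g)e^{\nu G_s(g)}$.

Let $\bar\varphi$ be the average of the $\varphi_s$. The output is $\hat\theta_S=\widehat E[\partial_S\bar\varphi]$, taken from the run of any $u\in S$.

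**Theorem 1.** *Let $\lambda\ge1$ and $\alpha\le1$. Let $K$ be odd with*
$$\frac{\lambda^{2K}}{(2K)!}\le\frac\alpha2\,e^{-(t+2)\lambda}, \tag{1}$$
*and put $r=(t-1)(K+1)+1$. Under A1–A2, if*
$$N\ge Cr\lambda^2e^{(4t+6)\lambda}\alpha^{-4}\,p^{-r}\log n,$$
*then with probability at least $2/3$, $|\hat\theta_S-\mathbb E\,\partial_SH_\theta|\le\alpha$ for all $1\le|S|\le t$. In particular, PRISM succeeds. It uses $O(rn^tN^2)$ arithmetic operations and does not use the $p_i$.*

**Remark 1.** The quantity $\mathbb E\,\partial_SH_\theta$ equals $\theta_S$ when $S$ is a maximal interaction, and it vanishes when $S$ lies in no interaction. So if all maximal interactions exceed $2\alpha$ in magnitude, thresholding at $\alpha$ recovers the dependency graph.

## 4 STATISTICAL LIMITS

### 4.1 The Minimax Rate

PRISM waits for about $\kappa$ entries to be observed together. The next theorem shows that no estimator avoids this cost.

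**Theorem 2.** *There are constants $c,C>0$ such that, whenever $\lambda\ge3$, $\alpha\le c$, $p\le c\kappa^{-7}$ and $n\ge p^{-C\kappa}$,*
$$p^{-c\kappa}\log n\ \le\ N^*\ \le\ p^{-C\kappa}\log n .$$

**Remark 2.** By Proposition 1, a condition $n\ge p^{-\Omega(\kappa)}$ is necessary once $\kappa$ is large and $p$ is small enough. The exponent of $1/p$ is at most $t$ if $p\to0$ first, and it is $\Theta(\kappa)$ if $n\to\infty$ first.

To state the sharp constant, define
$$\mathsf e_+=\limsup_{p\to0}\ \limsup_{n\to\infty}\ \frac{\log(N^*/\log n)}{\log(1/p)},$$
and define $\mathsf e_-$ in the same way with $\liminf$.

**Corollary 1.** *For $t=2$ and fixed $\lambda\ge3$, as $\alpha\to0$,*
$$\mathsf e_\pm=\Big(\frac12+o(1)\Big)\frac{\log(1/\alpha)}{\log\log(1/\alpha)}.$$

**Corollary 2.** *Let $t=2$, $\lambda=3$ and $A\ge1$. Suppose that $N^*\le F(p)\alpha^{-A}\log n$ for all $n$, $p$ and $\alpha\le1$. Then $F(p)\ge\exp(p^{-1/(12A)})$ for all sufficiently small $p$.*

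### 4.2 The Hard Instances

We hide one interaction $\chi(x)=x_1\cdots x_t$ among $t$ target spins. The construction has three parts.

**Imitating the interaction.** Let $x\in\{\pm1\}^t$. Given $x$, let $z_{ji}$, for $j\le t$ and $i\le D$, be independent signs with means $ax_j$. Call a function $f(z)$ a *$K$-cloak* if
$$\mathbb E\big[(f(z)-\chi(x))\,g(z)\mid x\big]=0$$
for every $x$ and every polynomial $g$ of degree at most $K$. Reweighting by $f$ then looks like an interaction among the targets, unless more than $K$ of the signs are seen.

**Supplying the reweighting.** The function $f$ has high degree, so it cannot be added to the field directly. We generate it with auxiliary spins, placed at unknown positions among isolated spins. They are hard to locate only if they are nearly independent of everything else. They can therefore exert only a tiny field on any one spin.

**Amplifying the field.** A 4-ary tree with edge correlation $1/2$ roughly doubles a weak field at each level. It also satisfies $4\cdot(1/2)^2=1$, the Kesten–Stigum threshold. A tree of depth $R$ therefore amplifies by about $2^R$, while its surviving entries carry only $O(pR^3)$ information about the input.

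These parts give the following explicit bound.

**Theorem 3.** *Let $\lambda\ge3$ and $\alpha\le24^{-t}/6$. Let $K\ge0$ be an integer satisfying either $K+1\le c\lambda$ or*
$$(2K+t)\log\big(12(1+K/\lambda)\big)+t\log(2K+2)\le\log\frac1{6\alpha}. \tag{2}$$
*Put $R=\lceil(K+1)\log_4(1/p)\rceil$ and $\gamma=32p(R+1)^3$. If $\gamma\le1$ and $n\ge p^{-C(K+1)}$, then*
$$N^*\ge\tfrac1{64}\,\gamma^{-(K+1)}\log n .$$

## 5 CONCLUSION

For small $p$ and large $n$, we determined the exponent of $1/p$ in the sample complexity of learning bounded-width MRFs, up to a constant factor. For Ising models we found its leading constant at high precision.

Two limitations remain. The bounds match only for $p\le c\kappa^{-7}$. The hard instances also contain many weak edges, so they do not settle the exponent for the smaller classes with bounded degree or a minimum edge weight.

## A Useful Lemmas

Besides standard concentration inequalities, Fano's inequality and the regret bound for exponential weights, we use two published facts.

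**F1** (Ahlswede and Gács, 1976). If $U\to Y\to Y'$ is a Markov chain and $Y\to Y'$ is a binary symmetric channel with correlation $\rho$, then $I(U;Y')\le\rho^2I(U;Y)$.

**F2** (O'Donnell, 2014, Chapter 10). There is an absolute constant $C_0$ such that $\|g\|_2\le C_0^K\|g\|_1$ for every polynomial $g$ of degree at most $K$ in independent signs with means in $[-\frac12,\frac12]$.

**Lemma 1.** *Let $\eta\le1$ and $N\ge8p^{-r}\eta^{-2}\log(18(n+1)^r)$. With probability at least $5/6$, $|\widehat E[x^U]-\mathbb E x^U|\le\eta$ for all $|U|\le r$.*

*Proof.* By Chernoff's bound, a given $U$ is fully observed at least $Np^r/2$ times, except with probability $e^{-Np^r/8}$. Given such masks, Hoeffding's inequality bounds the probability of an error above $\eta$ by $2e^{-Np^r\eta^2/4}$. Take a union bound over at most $(n+1)^r$ sets. ∎

**Lemma 2.** *Under A1, $\mathbb E f^2\ge e^{-2t\lambda}\,\mathbb E(\partial_Sf)^2$ for every multilinear $f$ and $|S|\le t$.*

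*Proof.* The terms of $H_\theta$ that meet $S$ have total magnitude at most $t\lambda$. So, given the spins outside $S$, every value of $x_S$ has probability at least $2^{-|S|}e^{-2t\lambda}$. Under uniform $x_S$, Parseval's identity shows that the mean of $f^2$ is at least $(\partial_Sf)^2$. ∎

**Lemma 3.** *For odd $K$ we have $0<q_j\le1/j!$. For $|s|\le\lambda$,*
$$Q'(s)\ge e^{-2\lambda},\qquad \frac{|e^sQ(-s)-e^{-s}Q(s)|}{2\cosh s}\le b_K:=\frac{\lambda^{2K}}{(2K)!}.$$

*Proof.* Expanding the integral gives $q_j=\frac1{j!}\prod_{i<j}\frac{2K-2i}{2K-i}$. Next,
$$Q'(s)=\frac1{(2K-1)!}\int_0^\infty y^K(y+2s)^{K-1}e^{-y}\,dy .$$
The integrand is nonnegative because $K-1$ is even. For $s\ge0$ we get $Q'(s)\ge1$. For $s<0$, restrict to $y\ge2|s|$ and use $y\ge y+2s$ to get $Q'(s)\ge e^{-2|s|}$.

Finally, the substitution $v=y+s$ gives $e^{-s}Q(s)=\frac1{(2K)!}\int_s^\infty(v^2-s^2)^Ke^{-v}dv$. Therefore
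$$e^sQ(-s)-e^{-s}Q(s)=\frac1{(2K)!}\int_{-s}^s(v^2-s^2)^Ke^{-v}\,dv,$$
whose magnitude is at most $2b_K\sinh|s|$. ∎

## B Proof of the Upper Bounds

**Proof of Proposition 1.** Apply Lemma 1 with $r=t$ and $\eta=\alpha^2e^{-2t\lambda}/(4n\lambda)$. Output any $\theta'$ satisfying A1 whose moments of order at most $t$ are within $\eta$ of $\widehat E$. On the event of Lemma 1, the true $\theta$ qualifies.

Let $\Delta=H_\theta-H_{\theta'}$. Its coefficients have $\ell_1$ norm at most $2n\lambda$, and the segment between $\theta'$ and $\theta$ satisfies A1. For $|S|=t$, Lemma 2 gives
$$4n\lambda\eta\ge\mathbb E_\theta\Delta-\mathbb E_{\theta'}\Delta=\int_0^1\mathrm{Var}_{\theta'+s(\theta-\theta')}(\Delta)\,ds\ge e^{-2t\lambda}(\theta_S-\theta_S')^2 .\qquad∎$$

**Proof of Theorem 1.** Every queried monomial has degree at most $r$, since the product in step 3 has at most $K+1$ factors and all contain $u$. Condition on data for which Lemma 1 holds, and fix $u$.

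By A1, $\varphi^*=\lambda\sum_g\xi^*(g)g$ for some distribution $\xi^*$. The gains are bounded by $Q(\lambda)\le e^\lambda$. Given the past, the mean of $G_s(g)$ is within $e^\lambda\eta$ of $\mathbb E[g\,Q(-\varphi_s)]$, where $\mathbb E$ refers to $x\sim P_\theta$.

The regret bound for exponential weights gives
$$\sum_s\langle G_s,\xi^*-\xi_s\rangle\le e^\lambda\sqrt{2N'\log(6n^t)}.$$
By Azuma's inequality, replacing the gains by their conditional means adds at most $e^\lambda\sqrt{8N'\log(6n)}$, except with probability $1/(6n)$. The choice of $N'$ then yields
$$\frac1{N'}\sum_s\mathbb E\big[(\varphi^*-\varphi_s)Q(-\varphi_s)\big]\le3\lambda e^\lambda\eta. \tag{3}$$

Write $\varphi^*=x_uh$, where $h$ does not depend on $x_u$. Given the other spins, $x_u$ has law $e^{x_uh}/(2\cosh h)$. By Lemma 3, $|\mathbb E[x_uQ(-\varphi^*)\mid x_{-u}]|\le b_K$.

The difference $\Delta_s=\varphi^*-\varphi_s$ is also $x_u$ times a function of $x_{-u}$. Hence $\mathbb E[\Delta_sQ(-\varphi^*)]\ge-b_K\|\Delta_s\|_2$. Using $Q'\ge e^{-2\lambda}$,
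$$\mathbb E[\Delta_sQ(-\varphi_s)]\ge e^{-2\lambda}\|\Delta_s\|_2^2-b_K\|\Delta_s\|_2\ge\tfrac12e^{-2\lambda}\|\Delta_s\|_2^2-\tfrac12e^{2\lambda}b_K^2 .$$
By (1), (3) and convexity,
$$\|\bar\varphi-\varphi^*\|_2^2\le e^{4\lambda}b_K^2+6\lambda e^{3\lambda}\eta\le\tfrac12\alpha^2e^{-2t\lambda}.$$

For $S\ni u$ we have $\partial_S\varphi^*=\partial_SH_\theta$. Lemma 2 therefore gives $|\mathbb E\,\partial_S\bar\varphi-\mathbb E\,\partial_SH_\theta|\le\alpha/\sqrt2$. Replacing $\mathbb E\,\partial_S\bar\varphi$ by $\widehat E[\partial_S\bar\varphi]$ adds at most $\lambda\eta\le\alpha/24$.

The total failure probability is at most $1/6+n/(6n)=1/3$. Each of the $n$ runs has $N'=O(N)$ steps, and each step computes at most $2n^{t-1}$ averages at cost $O(rN)$ each. ∎

## C Proof of the Lower Bound

We prove Theorem 3. Note that $\gamma\le1$ implies $p\le1/32$ and $R\ge1$.

### C.1 The Core

Let $J=\operatorname{artanh}(1/2)<0.55$. Fix $D\ge1$ and $w\in(0,J]$, to be chosen in Lemma 5. The *core* consists of the targets $x_1,\dots,x_t$ and $m=tD$ complete 4-ary trees of depth $R$, indexed by $v=(j,i)$. Tree edges have coupling $J$. The root of tree $(j,i)$ is joined to $x_j$ with coupling $w$.

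Write $\omega$ for a configuration of the core, $H_0(\omega)$ for this Hamiltonian, and $L_v(\omega)$ for the sum of the leaves of tree $v$.

Define $h_0=1/2$ and $\tanh h_{d+1}=2\tanh(h_d/4)$, and put $\delta=h_R$. From $\operatorname{artanh}s\le s/(1-s)$ we get $1/h_{d+1}\ge2/h_d-1$, so $1/h_d\ge1+2^d$. Also $h_{d+1}\ge h_d/3$. Thus
$$3^{-d}/2\le h_d\le2^{-d},\qquad \delta^2\le4^{-R}\le p^{K+1}. \tag{4}$$

Give each tree a latent sign $z_v$, and define the reference law
$$P(\omega,z)\propto\exp\Big(H_0(\omega)+\delta\sum_vz_vL_v(\omega)\Big).$$

Consider a vertex with parent $y$ and effective field $z_vh_{d+1}$. Summing it out gives a constant times $1+yz_v\tanh J\tanh h_{d+1}$, which is proportional to $e^{yz_vh_d/4}$. Four children thus give their parent the effective field $z_vh_d$. Summing out a root leaves a factor proportional to $1+ax_jz_v$, where
$$a=\tanh w\,\tanh\tfrac12\in[w/3,\ 1/2].$$

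Consequently $P$ has the following structure.

- The vector $x$ is uniform.
- Given $x$, the pairs $(z_v,\text{tree }v)$ are independent, and $\mathbb E[z_{ji}\mid x]=ax_j$.
- Given $(x,z)$, each tree is a Markov chain from the root. The root has mean $\tanh(wx_j+z_vh_0)$. A vertex at depth $d\ge1$ with parent $y$ has mean $\tanh(Jy+z_vh_d)$.

### C.2 Erased Trees Reveal Little

Let $O_v$ be tree $v$ after erasure. Let $\tilde z_v$ be $z_v$ standardized to conditional mean 0 and variance 1 given $x$.

**Lemma 4.** *For every $x$, $\ \mathbb E\big[\mathbb E[\tilde z_v\mid x,O_v]^2\mid x\big]\le\gamma$.*

*Proof.* **Trees without fields.** Consider a tree of height $k$ with a uniform top spin, whose edges are binary symmetric channels of correlation $1/2$. Let $I_k$ be the mutual information between the top spin and the erased tree. Then $I_0=p\log2$. Conditional independence given the top spin, together with F1, gives
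$$I_k\le p\log2+4\cdot\tfrac14I_{k-1}.$$
So $I_k\le p(R+1)$ for $k\le R$.

Let $\Psi$ be the posterior mean of the top spin. Pinsker's inequality gives $\mathbb E\Psi^2\le2p(R+1)$. If the top spin instead has mean $u$, the erased tree has density $1+u\Psi$ relative to the uniform case. For $|u|\le1/2$, the $\chi^2$ divergence of the law with mean $u'$ from the law with mean $u$ is therefore
$$(u'-u)^2\,\mathbb E\frac{\Psi^2}{1+u\Psi}\le4(u'-u)^2p(R+1). \tag{5}$$

**Adding the fields one level at a time.** Let $\mathrm{Hel}(T,T')=\|\sqrt T-\sqrt{T'}\|_2$. This is a metric. Its square is at most the $\chi^2$ divergence and is subadditive over products.

Fix $(x,z_v)$. For $-1\le d\le R$, let $T_d$ be the law of $O_v$ when the terms $z_vh_{d'}$ in the Markov chain are kept for $d'\le d$ and dropped for $d'>d$. Then $T_R$ is the true law, and $T_{-1}$ does not depend on $z_v$.

To compare $T_d$ with $T_{d-1}$, reveal all spins at depths less than $d$. These have the same law in both cases. Given them, the $4^d$ subtrees rooted at depth $d$ are independent. Each differs between the two cases only in the mean of its top spin. That mean has magnitude at most $1/2$ under $T_{d-1}$ and changes by at most $h_d$. By (4) and (5),
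$$\mathrm{Hel}^2(T_d,T_{d-1})\le4^d\cdot4h_d^2\,p(R+1)\le4p(R+1).$$
Let $T^\pm$ be the laws of $O_v$ given $x$ and $z_v=\pm1$. The triangle inequality gives $\mathrm{Hel}^2(T^+,T^-)\le16p(R+1)^3$.

**Conclusion.** With $u=P(z_v=1\mid x)$, the quantity in the lemma equals
$$u(1-u)\sum\frac{(T^+-T^-)^2}{uT^++(1-u)T^-}\le\sum\frac{(T^+-T^-)^2}{T^++T^-}\le2\,\mathrm{Hel}^2(T^+,T^-)\le\gamma.\qquad∎$$

### C.3 Bounded Cloaks Exist

**Lemma 5.** *Under the conditions of Theorem 3, there are $D\le C(K+1)$ and $w\in(0,J]$ with $wD\le\lambda/2$ for which a $K$-cloak $f$ with $\|f\|_\infty\le1/(6\alpha)$ exists.*

*Proof.* **Case $K+1\le c\lambda$.** Take $w=J$, so that $a$ is an absolute constant. Choose $D\le C(K+1)$ with $e^{-a^2D/4}C_0^K\le1/4$. For small $c$ we have $wD\le\lambda/2$.

Let $\mu_\pm$ be the product laws on $\{\pm1\}^D$ with means $\pm a$, and let $\mathcal A=\{\sum_iz_i>0\}$. By Hoeffding's inequality, $\mu_+(\mathcal A^c)$ and $\mu_-(\mathcal A)$ are at most $e^{-a^2D/2}$.

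Take polynomials $g_\pm$ of degree at most $K$. By Cauchy–Schwarz and F2, at most a quarter of the mass of $|g_+|\mu_+$ lies in $\mathcal A^c$. Likewise, at most a quarter of the mass of $|g_-|\mu_-$ lies in $\mathcal A$. Summing separately over $\mathcal A$ and $\mathcal A^c$ gives
$$\|g_+\mu_++g_-\mu_-\|_{\ell_1}\ge\tfrac12\big(\mathbb E_{\mu_+}|g_+|+\mathbb E_{\mu_-}|g_-|\big).$$

So $g_+\mu_++g_-\mu_-\mapsto\mathbb E_{\mu_+}g_+-\mathbb E_{\mu_-}g_-$ is a well-defined linear functional of norm at most 2 on a subspace of $\ell_1$. By Hahn–Banach, there is an $f_1$ with $\|f_1\|_\infty\le2$ and $\mathbb E_{\mu_\pm}[f_1g]=\pm\mathbb E_{\mu_\pm}g$ whenever $\deg g\le K$.

Set $f=\prod_jf_1(z_{j1},\dots,z_{jD})$. Checking on monomials shows that $f$ is a $K$-cloak, and $\|f\|_\infty\le2^t\le1/(6\alpha)$.

**Case (2).** Take $D=2K+1$ and $w=\min\{J,\lambda/(2D)\}$. Then $1/a\le3/w\le12(1+K/\lambda)$.

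For $0\le k\le K$, let $M_k(y)$ be the multilinear extension of the majority of $y_1,\dots,y_{2k+1}$. Say that a multilinear polynomial *vanishes to order $k$* at a point if its Taylor expansion there has no term of degree less than $k$.

Flipping at most $k$ votes does not change a unanimous majority. Hence, for $s=\pm1$, $M_k-s$ vanishes to order $k+1$ at $(s,\dots,s)$. Put $\Delta_0=M_0$ and $\Delta_k=M_k-M_{k-1}$. Then $\Delta_k$ vanishes to order $k$ at both points. Following the sparse tensor construction of Smolyak (1963), define
$$\Phi(y)=\sum_{k_1+\dots+k_t\le K}\ \prod_{j=1}^t\Delta_{k_j}(y_{j\cdot}),\qquad f(z)=\Phi(z/a).$$

At the point $y_{ji}=x_j$, both $\Phi-\prod_jM_K(y_{j\cdot})$ and $\prod_jM_K(y_{j\cdot})-\chi(x)$ vanish to order $K+1$. So $f-\chi(x)$ is a linear combination of products of more than $K$ distinct variables $z_{ji}/a-x_j$. Given $x$, these variables are independent and centered. Thus $f$ is a $K$-cloak.

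When every $|y_i|=1/a$,
$$|M_k(y)|\le\prod_{i\le2k+1}\frac{|1+y_i|+|1-y_i|}2=a^{-(2k+1)}.$$
Therefore $\|f\|_\infty\le(2K+2)^ta^{-(2K+t)}$, which is at most $1/(6\alpha)$ by (2). ∎

### C.4 Removing the Latent Signs

**Lemma 6.** *Let $H$ be a Hamiltonian on the core, let $\pi:\{\pm1\}^m\to[\frac12,\frac32]$, and let $\varepsilon\in(0,\frac12]$. Define*
$$P_\pi(\omega)\propto\sum_z\pi(z)\exp\Big(H(\omega)+\delta\sum_vz_vL_v(\omega)\Big).$$
*One can add at most $(2^m4^R/(\varepsilon\delta))^C$ auxiliary spins, and terms of degree at most two that each contain an auxiliary spin, so that:*

1. *every $\omega$ has marginal probability in $(1\pm\varepsilon)P_\pi(\omega)$;*
2. *auxiliary spins have width at most 3, each leaf gains width 1, and the other core spins gain none;*
3. *the conditional mean of each auxiliary spin, given all other spins, has second moment at most $10\delta^2$.*

*Proof.* Let $\varepsilon'=c\varepsilon$ for a small constant $c$.

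**A quadratic representation of $\pi$.** Introduce one more sign $\sigma_\zeta$ for each $\zeta\in\{\pm1\}^m$, and write $\sigma=(z,(\sigma_\zeta)_\zeta)$. This vector has $k=m+2^m$ entries. With $\Gamma=\log(5\cdot2^m/\varepsilon')$, let
$$W(\sigma)=\sum_\zeta\frac{1+\sigma_\zeta}2\Big(\log(4\pi(\zeta)-1)-\Gamma\sum_v\frac{1-z_v\zeta_v}2\Big).$$
Writing $\mathrm{dist}$ for Hamming distance, summing over the $\sigma_\zeta$ gives
$$\sum_{(\sigma_\zeta)}e^{W(\sigma)}=\prod_\zeta\Big(1+(4\pi(\zeta)-1)e^{-\Gamma\,\mathrm{dist}(z,\zeta)}\Big)\in\big[4\pi(z),\ 4\pi(z)e^{\varepsilon'}\big]. \tag{6}$$

**Replacing signs by blocks.** Replace each entry of $\sigma$ by a block of $M$ auxiliary spins, with $M$ odd. Let $s\in[-1,1]^k$ be the vector of block averages, and let $\beta=\operatorname{artanh}(\delta)/\delta\le1.1$. Use the Hamiltonian
$$H(\omega)+\frac{\beta M}2\|s\|_2^2+V(s,\omega),\qquad V(s,\omega)=W(s/\delta)+\sum_vs_vL_v(\omega).$$

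Let $A\ge k$ bound the sum of the absolute coefficients of $V$, as a polynomial in $s$ and the leaves. We can take $A\le(2^m4^R/(\varepsilon\delta))^C$. Then $|V|\le A$, and $V$ is $2A$-Lipschitz in $\|s\|_\infty$.

An auxiliary spin has width at most $\beta+A/M$. A leaf gains $M$ couplings of size $1/M$. This proves part 2 once $M\ge A$.

**Concentration of the blocks.** Let $P_{\rm cw}$ be the law of $s$ under the term $\beta M\|s\|_2^2/2$ alone. Under it the blocks are independent Curie–Weiss models, and $\operatorname{sign}(s)$ is uniform.

Let $F(u)$ be $\beta u^2/2$ plus the binary entropy of $(1+u)/2$. Then
$$F'(u)=\beta u-\operatorname{artanh}u=u\sum_{j\ge1}\frac{\delta^{2j}-u^{2j}}{2j+1}.$$
All terms of the sum have the same sign. Integrating the first one gives
$$F(\delta)-F(u)\ge\frac{(u^2-\delta^2)^2}{12}\ge\frac{\delta^2(|u|-\delta)^2}{12}.$$

The total weight of a block average $u$ lies between $e^{MF(u)}/(M+1)$ and $e^{MF(u)}$. For $M\ge5$, some attainable $u$ has $F(u)\ge F(\delta)-1/M$. Put $\tau=\varepsilon'\delta/(2A)$ and $\mathcal E=\{\|s-\delta\operatorname{sign}(s)\|_\infty\le\tau\}$. Then
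$$P_{\rm cw}(\mathcal E^c)\le ek(M+1)^2e^{-M\delta^2\tau^2/12}\le\varepsilon'\delta^2e^{-2A}$$
for some odd $M\le(A/(\varepsilon'\delta))^C$. We also take $M\ge2(A+2)/\delta$.

**Part 1.** The marginal of $\omega$ is proportional to $e^{H(\omega)}\mathbb E_{\rm cw}e^{V(s,\omega)}$. Replace $s$ by $\delta\operatorname{sign}(s)$ inside $V$. On $\mathcal E$ this changes $V$ by at most $\varepsilon'$. The complement contributes at most $\varepsilon'e^{-A}$ to either expectation, and both expectations are at least $e^{-A}$.

So the replacement changes each weight by a factor $1+O(\varepsilon')$. By (6), the new weights are proportional to $P_\pi$ up to another such factor. Normalizing proves part 1.

**Part 3.** In the full model, the law of $s$ has density at most $e^{2A}$ relative to $P_{\rm cw}$. Hence $\mathcal E^c$ has probability at most $\delta^2$. On $\mathcal E$, the local field of an auxiliary spin has magnitude at most $\beta(\delta+\tau)+(A+2)/M\le3\delta$. Its conditional mean is the hyperbolic tangent of this field, so the second moment is at most $9\delta^2+\delta^2$. ∎

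### C.5 Proof of Theorem 3

**Two similar fields.** Take $D,w,f$ from Lemma 5 and put $\bar\alpha=\tanh(3\alpha)$. Define
$$P_1=(1+\bar\alpha\chi(x))\,P,\qquad P_0=(1+\bar\alpha f(z))\,P .$$
Both are probability laws, since $\mathbb E_Pf=\mathbb E_P\chi=0$ and both factors lie in $[\frac12,\frac32]$.

Reveal $x$ together with all the erased trees $O$. Relative to $P$, these observations have densities
$$\rho_1=1+\bar\alpha\chi(x),\qquad \rho_0=1+\bar\alpha\,\mathbb E_P[f\mid x,O].$$

Given $x$, the cloak property says that $f-\chi(x)=\sum_{|U|>K}c_U\prod_{v\in U}\tilde z_v$, where $\sum c_U^2=\mathrm{Var}(f\mid x)\le\|f\|_\infty^2$. Conditioning on $O$ replaces each $\tilde z_v$ by $\mathbb E[\tilde z_v\mid x,O_v]$. Given $x$, these variables are independent and centered, with variance at most $\gamma\le1$ by Lemma 4. Hence
$$\|\rho_1-\rho_0\|_{L^2(P)}^2\le\bar\alpha^2\|f\|_\infty^2\,\gamma^{K+1}\le\tfrac14\gamma^{K+1}.$$

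Apply Lemma 6 twice with $\varepsilon=p^{K+1}/6$:

- to $H=H_0+3\alpha\chi$ and $\pi=1$, which gives a field $\mathcal G_1$ whose core approximates that of $P_1$;
- to $H=H_0$ and $\pi=1+\bar\alpha f$, which gives a field $\mathcal G_0$ whose core approximates that of $P_0$.

The coefficient of $\chi$ is $3\alpha$ in $\mathcal G_1$ and zero in $\mathcal G_0$. Both fields satisfy A1: targets have width at most $wD+3\alpha\le\lambda$, tree spins at most $5J<3$, and auxiliary spins at most 3. By (4) and $m\le C(K+1)$, each field has at most $p^{-C(K+1)}$ spins. Taking the constant in the theorem large enough, this number is at most $n^{1/16}$, and $n$ exceeds any given constant.

The densities of $(x,O)$ under $\mathcal G_i$ satisfy $\tilde\rho_i\in(1\pm\varepsilon)\rho_i$. Thus $\tilde\rho_0\ge1/4$, and since $p\le\gamma\le1$,
$$\|\tilde\rho_1-\tilde\rho_0\|_{L^2(P)}\le\tfrac12\gamma^{(K+1)/2}+3\varepsilon\le\gamma^{(K+1)/2}.$$
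The KL divergence is at most the $\chi^2$ divergence, and erasing the targets can only reduce it. So
$$\mathrm{KL}\big(\text{erased core of }\mathcal G_1\ \|\ \text{erased core of }\mathcal G_0\big)\le4\gamma^{K+1}. \tag{7}$$

**A prior on models.** Use $G=\lfloor n^{1/8}\rfloor$ disjoint copies. One uniformly chosen copy is $\mathcal G_1$, and the rest are $\mathcal G_0$. The cores occupy fixed positions.

Reserve $\lfloor n^{1/16}\rfloor$ pools for each copy, each with $B=\lfloor n^{3/4}\rfloor$ positions. Place every auxiliary spin at an independent uniform position in its own pool. All remaining positions are isolated uniform spins. The cores and pools use at most $2n^{15/16}\le n$ positions. The random placement is part of the model, so it is common to all samples.

Suppose that $N\le\frac1{64}\gamma^{-(K+1)}\log n$.

**The auxiliary spins cannot be found.** Fix the special copy and number the auxiliary spins. Replace their pools by pure noise one at a time, from last to first. We do this before erasure, which can only decrease total variation.

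At the step for spin $i$, condition on the cores and on auxiliary spins $1,\dots,i-1$ in all samples. The $N$ values of spin $i$ are then independent, with means $\mu_1,\dots,\mu_N$. The $\chi^2$ divergence of its pool from pure noise is exactly
$$\frac1B\Big(\prod_{l=1}^N(1+\mu_l^2)-1\Big).$$

Unconditionally, the $\mu_l$ are independent. By Lemma 6, Jensen's inequality and (4), $\mathbb E\mu_l^2\le10\delta^2\le10\gamma^{K+1}$. So this step changes the law of the data in total variation by at most
$$\frac12\sqrt{\frac{e^{10N\gamma^{K+1}}}{B}}\le\frac{n^{1/8}}{2\sqrt B}\le n^{-1/4}.$$
There are at most $n^{3/16}$ steps. The total change is at most $n^{-1/16}\le0.1$.

**The special copy cannot be found.** Once the pools are pure noise, only the erased cores are informative. Compare each alternative with the law in which all copies are $\mathcal G_0$. By (7), the mutual information between the data and the index of the special copy is at most $4N\gamma^{K+1}\le\frac1{16}\log n$. By Fano's inequality, the index is identified with probability at most
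$$\frac{\frac1{16}\log n+\log2}{\log G}\le0.55 .$$
On the true data the probability is therefore at most $0.65<2/3$. A successful estimator identifies the special copy, because its coefficient is $3\alpha$ and the others are zero. Hence every estimator succeeds with probability less than $2/3$ on some model satisfying A1. ∎

## D Proof of the Minimax Rate and Its Corollaries

Write $\ell=\log(1/\alpha)$ and $y=\ell/\lambda$. Then
$$\kappa/\lambda=1+\frac y{\log(e+y)}\ge c\sqrt{e+y}. \tag{8}$$

**Proof of Theorem 2.** *Upper bound.* Take an odd $K$ between $C\kappa$ and $C\kappa+2$. For large $C$, (8) gives
$$2K\log\frac{2K}{e\lambda}\ge K\log(e+y)\ge C(\lambda+\ell).$$
Since $(2K)!\ge(2K/e)^{2K}$, condition (1) holds, and $r=O(\kappa)$. By (8), $\ell\le\kappa\log(e+y)=O(\kappa\log\kappa)$. The remaining factors in Theorem 1 are thus $e^{O(\kappa\log\kappa)}$, which is $p^{-O(\kappa)}$ because $p\le1/\kappa$.

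*Lower bound.* For small $\alpha$, $K=0$ satisfies (2). If $\lambda\ge\kappa/2$, take $K+1=\max\{1,\lfloor c\lambda\rfloor\}$. Otherwise take $K=\lfloor c\ell/\log(e+y)\rfloor$. In the second case, if $K\ge1$, the left side of (2) is at most $CK\log(e+y)\le\ell/2\le\log\frac1{6\alpha}$ for small $c$.

In both cases $K$ is allowed in Theorem 3, and $\Omega(\kappa)\le K+1\le\kappa$. Since $p\le c\kappa^{-7}$,
$$\gamma\le Cp\kappa^3\log^3(1/p)\le\sqrt p .$$
Theorem 3 gives $N^*\ge\frac1{64}p^{-(K+1)/2}\log n\ge p^{-(K+1)/4}\log n$. ∎

**Proof of Corollary 1.** For fixed $K$, we have $\gamma=p^{1-o(1)}$ as $p\to0$. Theorem 3 therefore gives $\mathsf e_-\ge K+1$ for every $K$ satisfying (2). Theorem 1 gives $\mathsf e_+\le K+2$ for every odd $K$ satisfying (1).

For fixed $\lambda$, condition (2) reads $2K\log K+O(K)\le\ell$, and condition (1) reads $2K\log K-O(K)\ge\ell$. Both thresholds are $K=(\frac12+o(1))\,\ell/\log\ell$. ∎

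**Proof of Corollary 2.** Take $K=\lfloor p^{-1/(12A)}\rfloor$ and $\alpha=K^{-3K}$. For small $p$, condition (2) holds, $\gamma\le\sqrt p$, and $\alpha^{-A}\le p^{-K/4}$. Applying Theorem 3 with large $n$ gives
$$F(p)\ge\tfrac1{64}\,p^{-(K+1)/4}\ge e^{K+1}\ge\exp\big(p^{-1/(12A)}\big).\qquad∎$$
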